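# Sharp Uniform Bounds for Random Polytopes under the Hausdorff Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the convex hull of $n$ i.i.d. points in a convex body $K\subseteq\mathbb R^d$ whose caps of width $\varepsilon$ have probability at least $L\varepsilon^\alpha$. A deviation inequality of Brunel bounds its Hausdorff distance to $K$ at the rate $(d\ln n/(Ln))^{1/\alpha}$. We replace it with an inequality that is sharp simultaneously in the sample size, the dimension and the confidence level, once $n$ exceeds a power of $d$. The product $d\ln n$ becomes the sum $d+\ln n$ when $\alpha>1$, and a quantity that is sublinear in $d$ when $\alpha\le1$. We then compute the exact asymptotic constant of the worst-case risk, for every $\alpha$ when $d=o(\ln n)$, and for $\alpha\le 1$ when $\ln n\ll d=n^{o(1)}$. When $d=o(\ln n)$ we also find the exact minimax risk, which is half the risk of the convex hull.

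## 1. Introduction

The convex hull of a random sample has been a central object of stochastic geometry since Rényi and Sulanke [19]. Most of the theory concerns its volume and its number of faces, and less is known about its Hausdorff distance to the underlying body. Rates for that distance were found by Bárány [2] and by Dümbgen and Walther [9], and minimax questions were treated by Korostelev and Tsybakov [13]. Exact constants or limit laws are known for points on the boundary of a smooth body [10, 21] and in several planar models [6, 18]. These limit theorems concern one fixed body in a fixed dimension.

Our starting point is the main theorem of Brunel [8], which is uniform over a large class of distributions. Suppose that $K$ lies in the unit ball and that its caps of width $\varepsilon\le\varepsilon_0$ have probability at least $L\varepsilon^\alpha$. Then the convex hull $\hat K_n$ of the sample satisfies
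$$\mathbb P\Big[\mathsf d_{\mathsf H}(\hat K_n,K)\ge 2\Big(\frac{\tau_1\ln n}{n}\Big)^{1/\alpha}+\frac{2x}{n^{1/\alpha}}\Big]\le 12^d e^{-C_\alpha Lx^\alpha}\tag{1}$$
whenever $x\geq 0$ and the threshold is at most $2\varepsilon_0$. Here $C_\alpha=\min(1,2^{\alpha-1})$ and $\tau_1=\max(1,d/(C_\alpha\alpha L))$. A direct use of the $\varepsilon$-net theorem [5, 11] also gives the product of $d$ and a logarithm.

For the distance from a single fixed point of $K$ to $\hat K_n$, Hayakawa, Lyons and Oberhauser [12, Theorem 14] show that $3d/(L\varepsilon^\alpha)$ observations give accuracy $\varepsilon$ with probability at least $1-2^{-d}$. Related bounds are known for the value of a single sampled convex program [16].

The purpose of this article is to find what should stand in place of (1), first up to constant factors and then with exact constants.

## 2. Notation, outline and contributions

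Let $d\ge2$. We write $B_d(0,r)$ for the closed Euclidean ball, $\mathbb S^{d-1}$ for the unit sphere, $|A|$ for the volume of $A$, and $\rho(x,A)$ for the distance from $x$ to $A$. The support function of a compact convex set $K$ is $h_K(u)=\max_{y\in K}\langle u,y\rangle$. For two such sets, $\mathsf d_{\mathsf H}(K,K')=\max_{u\in\mathbb S^{d-1}}|h_K(u)-h_{K'}(u)|$. Caps are denoted by
$$C_K(u,\varepsilon)=\{y\in K:\langle u,y\rangle\ge h_K(u)-\varepsilon\}.$$

Let $\alpha,L>0$ and $0<\varepsilon_0\le1$. We work under the hypothesis of [8].

**Assumption 1.** *The probability measure $\mu$ is supported in the convex body $K$, and $\mu(C_K(u,\varepsilon))\ge L\varepsilon^\alpha$ for every $u\in\mathbb S^{d-1}$ and $0\le\varepsilon\le\varepsilon_0$.*

This forces $L\varepsilon_0^\alpha\le1$, which we assume throughout. Let $\mathcal M_d$ be the class of pairs $(\mu,K)$ that satisfy Assumption 1 with $K\subseteq B_d(0,1)$. The points $X_1,X_2,\dots$ are i.i.d. with law $\mu$, and we set
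$$\hat K_n=\mathsf{conv}(X_1,\dots,X_n),\qquad \Delta_n=\mathsf d_{\mathsf H}(\hat K_n,K),\qquad b_n=(Ln)^{-1/\alpha}.$$

Our bounds involve the harmonic mean of $z^{1/\alpha}$ over an interval of length $d$:
$$H_\alpha(d,\ell)=\Big(\frac1d\int_\ell^{\ell+d}z^{-1/\alpha}\,\mathrm dz\Big)^{-1},\qquad \ell>0.$$
This function is increasing in both variables and homogeneous of degree $1/\alpha$. In particular,
$$H_\alpha(d,\ell)\le(d+\ell)^{1/\alpha},\qquad H_\alpha(d,c\ell)\le c^{1/\alpha}H_\alpha(d,\ell)\quad(c\ge1).\tag{2}$$
Computing the integral shows that, up to factors depending only on $\alpha$,
$$H_\alpha(d,\ell)\asymp\begin{cases}(d+\ell)^{1/\alpha}&\text{if }\alpha>1,\\ d/\ln(1+d/\ell)&\text{if }\alpha=1,\\ (d+\ell)\,\ell^{1/\alpha-1}&\text{if }\alpha<1.\end{cases}\tag{3}$$

In Section 3 we prove that, with probability at least $1-e^{-x}$, $\Delta_n$ is at most a constant times $H_\alpha(d,x+\ln n)\,b_n$. No bound on the size of $K$ is needed. Section 4 gives a matching lower bound. Section 5 contains the exact constants, for the random polytope and for the minimax risk.

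## 3. Behavior of the random polytope

**Theorem 1.** *Let Assumption 1 hold. Let $x\ge0$ and $\ell=x+\ln n$, and suppose that $6(d+\ell)\le Ln\varepsilon_0^\alpha$. Then*
$$\mathbb P\Big[\Delta_n\ge 8\,H_\alpha(d,\ell)\Big(\frac{6}{Ln}\Big)^{1/\alpha}\Big]\le e^{-x}.$$

The proof of (1) takes a union bound over a net of directions. We take it over the vertices of an approximating polytope, which can be far fewer. Near each vertex, we follow the volume of the set of directions that the sample has not yet covered. This borrows from the center of gravity method [14, 17], and the comparison with a homothetic copy is the one used in [4].

Let $\mathcal N(\varepsilon)$ be the least cardinality of a set $V\subseteq K$ with $\mathsf d_{\mathsf H}(\mathsf{conv}\,V,K)\le\varepsilon$.

**Lemma 1.** *Under Assumption 1, if $0<\varepsilon\le\varepsilon_0$ and $p=L\varepsilon^\alpha$, then*
$$\mathcal N(\varepsilon)\le\frac{13d}{p}\log_2\frac{13}{p}\le\frac{52d}{p^2}.$$

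*Proof.* Closed halfspaces have VC dimension $d+1$. By the $\varepsilon$-net theorem in the form of [5], some set of at most $1+\frac{8(d+1)}p\log_2\frac{13}p$ points of the support of $\mu$ meets every closed halfspace of measure at least $p$. Such a set meets every cap of width $\varepsilon$. ∎

The next lemma is a classical type of tail bound for log-concave laws (see, e.g., [15]). We use the convention $s/0=\infty$.

**Lemma 2.** *Let $W$ be a convex body with centroid $\bar u$, and let $g$ be an affine function that is nonnegative on $W$. For $s>0$,*
$$|W\cap\{g\ge s\}|\le |W|\exp\big(-(s/g(\bar u)-1)_+\big).$$

*Proof.* Put $W^t=W\cap\{g\ge t\}$. We may assume that $|W^s|=e^{-a}|W|$ with $0\le a<\infty$. For $0\le y\le1$ we have $W^{ys}\supseteq yW^s+(1-y)W$, so $|W^{ys}|\ge e^{-ay}|W|$ by the Brunn–Minkowski inequality. Since $g(\bar u)$ is the mean of $g$ over $W$,
$$g(\bar u)\ge s\int_0^1e^{-ay}\,\mathrm dy\ge\frac{s}{1+a}.$$
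Hence $a\ge s/g(\bar u)-1$. ∎

All our upper bounds come from the following inequality.

**Proposition 1.** *Let Assumption 1 hold, and let $\delta,\lambda>0$ and $0<s<r$. Set*
$$\varphi(t)=1-e^{-\lambda(s/t-1)_+},\qquad I=\int_0^{Ln\varepsilon_0^\alpha}\varphi(\delta+z^{1/\alpha})\,\mathrm dz.$$
*Then*
$$\mathbb P[\Delta_n\ge rb_n]\le\mathcal N(\delta b_n)\,(1-s/r)^{-\lambda d}\,e^{-I}.$$

*Proof.* Let $V$ attain $\mathcal N(\delta b_n)$. For $v\in V$, the set
$$U_v=\{u\in B_d(0,1):h_K(u)-\langle u,v\rangle\le\delta b_n\}$$
is compact and convex, and contains a neighborhood of $0$. These sets cover $\mathbb S^{d-1}$. Hence, if $\Delta_n\ge rb_n$, one of the events
$$\mathcal A_v=\{\exists u^*\in U_v:\ h_K(u^*)-\langle u^*,X_i\rangle\ge rb_n\text{ for all }i\le n\}$$
occurs.

Fix $v$. For $y\in K$, define the affine function $g_y(u)=\delta+\langle u,v-y\rangle/b_n$. For $u\in U_v$,
$$0\le\frac{h_K(u)-\langle u,y\rangle}{b_n}\le g_y(u)\le\delta+\frac{h_K(u)-\langle u,y\rangle}{b_n}.\tag{4}$$
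Let $W_0=U_v$, $W_i=W_{i-1}\cap\{g_{X_i}\ge s\}$ and $Z_i=(|W_i|/|U_v|)^\lambda$. On $\mathcal A_v$, each $g_{X_i}$ is at least $r$ at $u^*$ and nonnegative on $U_v$. Thus $W_n$ contains $\frac sr u^*+(1-\frac sr)U_v$, and
$$Z_n\ge(1-s/r)^{\lambda d}\quad\text{on }\mathcal A_v.\tag{5}$$

Now condition on $X_1,\dots,X_{i-1}$. If $Z_{i-1}=0$, then $Z_i=0$. Otherwise, let $\bar u$ be the centroid of $W_{i-1}$. Lemma 2 gives
$$Z_i\le Z_{i-1}\big(1-\varphi(g_{X_i}(\bar u))\big).$$
Since $\|\bar u\|\le1$, Assumption 1 and (4) show that $g_{X_i}(\bar u)\le\delta+z^{1/\alpha}$ with conditional probability at least $z/n$, for every $0<z\le Ln\varepsilon_0^\alpha$. So the quantile of order $z/n$ of $g_{X_i}(\bar u)$ is at most $\delta+z^{1/\alpha}$. As $\varphi$ is nonnegative and nonincreasing, the conditional mean of $\varphi(g_{X_i}(\bar u))$ is at least $I/n$.

It follows that $\mathbb E[Z_n]\le(1-I/n)^n\le e^{-I}$. We conclude by (5), Markov's inequality and a union bound over $V$. ∎

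*Proof of Theorem 1.* Write $H=H_\alpha(d,\ell)$ and apply Proposition 1 with
$$\delta=(6\ell)^{1/\alpha},\qquad s=4\cdot6^{1/\alpha}H,\qquad r=2s,\qquad\lambda=\ell/d.$$
Replacing $z$ by $6z$ in the integral gives
$$I\ge6\int_0^{\ell+d}(1-e^{-f(z)})\,\mathrm dz,\qquad f(z)=\lambda\big(2H\max(z,\ell)^{-1/\alpha}-1\big)_+.$$
If $f(\ell)\ge1$, the integral over $[0,\ell]$ is at least $(1-e^{-1})\ell$. If $f(\ell)<1$, then $f\le1$ everywhere, so $1-e^{-f}\ge(1-e^{-1})f$. Moreover, by the definition of $H$,
$$\int_\ell^{\ell+d}f(z)\,\mathrm dz\ge\lambda(2d-d)=\ell.$$
In both cases, $I\ge6(1-e^{-1})\ell\ge(3+\ln2)\ell$.

The hypothesis implies $n\ge6d$, hence $\ell\ge2$. Lemma 1 with $p=6\ell/n$ then gives $\mathcal N(\delta b_n)\le n^3$. Since $(1-s/r)^{-\lambda d}=2^\ell$, the probability is at most $n^3e^{-3\ell}\le e^{-x}$. ∎

If $K$ is a polytope with $N$ vertices, then $\mathcal N\le N$, and the same proof allows $\ell=x+\ln N$.

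**Corollary 1.** *Let $(\mu,K)\in\mathcal M_d$, $q\ge1$ and $12(d+\ln n)\le Ln\varepsilon_0^\alpha$. Then*
$$\mathbb E[\Delta_n^q]\le C_{\alpha,q}\big(H_\alpha(d,\ln n)\,b_n\big)^q+2^qe^{-Ln\varepsilon_0^\alpha/12},$$
*where $C_{\alpha,q}$ depends only on $\alpha$ and $q$.*

*Proof.* Let $x_0=Ln\varepsilon_0^\alpha/12$ and $t(x)=8(6+6x)^{1/\alpha}H_\alpha(d,\ln n)b_n$. By Theorem 1 and (2), $\mathbb P[\Delta_n\ge t(x)]\le e^{-x}$ for $0\le x\le x_0$. Therefore
$$\mathbb E[\min(\Delta_n,t(x_0))^q]\le\int_0^\infty t(x)^qe^{-x}\,\mathrm dx.$$
On the event $\Delta_n>t(x_0)$, we use $\Delta_n\le2$. ∎

In the examples listed in [8], $\alpha$ grows at least linearly with $d$, and the gain over (1) lies in the constant, which we compute in Section 5. In general $\alpha$ is unrelated to the dimension. For instance, a combination of the $N$ vertices of a polytope with Dirichlet$(a,\dots,a)$ weights satisfies Assumption 1 with $\alpha=(N-1)a$, for suitable $L$ and $\varepsilon_0$.

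## 4. Rate-optimality of the deviation inequality

**Theorem 2.** *Let $n\ge\max(d^{20(1+\alpha)},L^{-7})$, $0\le x\le\sqrt n$ and $\ell=x+\ln n$. There is a pair $(\mu,K)\in\mathcal M_d$ such that*
$$\mathbb P\Big[\Delta_n\ge\frac1{24}\,H_\alpha(d,\ell)\Big(\frac1{40Ln}\Big)^{1/\alpha}\Big]\ge\frac12e^{-x}.$$

The thresholds in Theorems 1 and 2 differ by the factor $192\cdot120^{1/\alpha}$, which does not depend on $n,d,x,L$ or $\varepsilon_0$. In particular, all three regimes in (3) are attained. The proof uses a family of polytopes with many flat corners, which will serve again in Section 5.

### 4.1. A family of polytopes

Fix an integer $1\le m\le d-1$ and numbers $0<\theta\le1/2$, $M\ge1$ and $\tau>0$. Set
$$k=d-m,\qquad R=2\tau/\theta^2,\qquad D=R+(M+1)\tau,\qquad p=L\tau^\alpha.$$
Identify $\mathbb R^d$ with $\mathbb R^{m+1}\times E$, where $E\subseteq\mathbb R^k$ is the space of vectors whose coordinates sum to zero. Let $y_1,\dots,y_k$ be the orthogonal projections onto $E$ of the canonical basis vectors. Then $\sum_jy_j=0$ and $\|y_j\|\le1$.

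On $\mathbb S^m$, the normalized measure of a cap of Euclidean radius $\varrho$ is at least $\frac12(\varrho/2)^m$ for $\varrho\le2$ [1, Lemma 2.3]. It is at most $\frac12\varrho^m$ for $\varrho\le1$, because a cap of angle $\phi\le\pi/2$ has measure at most $\frac12\sin^m\phi$. Let $w_1,\dots,w_N$ be a maximal subset of $\mathbb S^m$ with mutual distances at least $\theta$. It is a $\theta$-net, and
$$2\theta^{-m}\le N\le2(4/\theta)^m.\tag{6}$$

For $a\le N$, $j\le k$ and $0\le t\le\tau$, let
$$\xi_{aj}(t)=\big((R+\tau-t)w_a,\ Mty_j\big).$$
We call $t$ the *depth* of this point. The points $\xi_{aj}(\tau)$ are the *base points*. The $a$-th *corner* is $F_a=\{\xi_{aj}(t):j\le k,\ t<\tau\}$, and its apex is $v_a=((R+\tau)w_a,0)$. The corners are pairwise disjoint and contain no base point.

For $S\subseteq\{1,\dots,N\}$, let $K_S$ be the convex hull of the base points and of the $v_a$ with $a\in S$. It lies in $B_d(0,D)$ and contains the convex body
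$$K_\emptyset=R\,\mathsf{conv}(w_1,\dots,w_N)\times M\tau\,\mathsf{conv}(y_1,\dots,y_k).$$

Let $Y,J,T$ be independent, with $Y$ uniform on $\mathbb S^m$, $J$ uniform on $\{1,\dots,k\}$, and $\mathbb P[T\le t]=(t/\tau)^\alpha$ on $[0,\tau]$. Let $w_A$ be the point of the net nearest to $Y$. Denote by $\nu_0$ the law of $\xi_{AJ}(\tau)$ and by $\nu_a$ the law of $\xi_{aJ}(T)$. Finally, set
$$\mu_S=p\sum_{a\in S}\nu_a+(1-p\,\#S)\,\nu_0.$$

**Proposition 2.** *Suppose that*
$$D\le1\qquad\text{and}\qquad Lt^\alpha\le\frac1{4k}\Big(\frac{t}{64D}\Big)^{m/2}\quad\text{for }t=\tau\text{ and }t=2D.\tag{7}$$
*Then $(\mu_S,K_S)\in\mathcal M_d$ for every $S$.*

*Proof.* Both sides of the second inequality in (7) are multiples of powers of $t$, so it holds on all of $[\tau,2D]$. Since $(\theta/4)^2=\tau/(8R)$, (6) and (7) give $Np\le1/2$. Hence $\mu_S$ is a probability measure and $\mu_S\ge\nu_0/2$. Also, $A=a$ whenever $\|Y-w_a\|<\theta/2$, so each base point has $\nu_0$-mass at least
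$$\frac1{2k}\Big(\frac{\tau}{8R}\Big)^{m/2}.\tag{8}$$

Fix a unit vector $u=(u',u'')$ and $0<t\le\varepsilon_0$, and let $C=C_{K_S}(u,t)$. We distinguish three cases.

*Case 1: $t\ge2D$.* Then $\mu_S(C)=1\ge Lt^\alpha$.

*Case 2: $\tau\le t<2D$.* It suffices to show that $\nu_0(C)\ge\frac1{2k}(t/(64D))^{m/2}$. Each $v_a$ is within distance $\tau$ of $K_\emptyset$, so $h_{K_S}(u)\le h_{K_\emptyset}(u)+\tau$. Thus $C$ contains a base point, and (8) is enough when $t\le8\tau$.

Suppose that $t>8\tau$. Write $u'=\|u'\|w$ with $w\in\mathbb S^m$, and let $j$ maximize $\langle u'',y_j\rangle$. For every $a$,
$$h_{K_S}(u)-\langle u,\xi_{aj}(\tau)\rangle\le\tau+R(1-\langle w,w_a\rangle)=\tau\Big(1+\frac{\|w-w_a\|^2}{\theta^2}\Big).$$
If $\|Y-w\|\le\frac\theta2\sqrt{t/\tau}$, then $\|w-w_A\|\le\theta(1+\frac12\sqrt{t/\tau})$, and the right side is at most $t$ for $a=A$. Therefore $\nu_0(C)\ge\frac1{2k}\min(1,t/(8R))^{m/2}$, which is enough.

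*Case 3: $t<\tau$.* If $C$ contains a base point, then $\mu_S(C)\ge L\tau^\alpha$ by (7) and (8). Otherwise, $h_{K_S}(u)=\langle u,v_a\rangle$ for some $a\in S$. We then have $\langle u,v_a-\xi_{aj}(t')\rangle=\kappa_jt'$ for $0\le t'\le\tau$, where
$$\kappa_j=\langle u',w_a\rangle-M\langle u'',y_j\rangle>t/\tau.$$
The mean of the $\kappa_j$ is $\langle u',w_a\rangle\le1$. By Jensen's inequality,
$$\mu_S(C)\ge\frac1k\sum_{j=1}^kL(t/\kappa_j)^\alpha\ge Lt^\alpha.\qquad∎$$

**Lemma 3.** *Let $P$ be the convex hull of finitely many points of the form $\xi_{bj}(t)$.*

*(i) If none of them is in $F_a$, then $\rho(v_a,P)\ge\tau$.*

*(ii) If those in $F_a$ have positive depths $t_1,t_2,\dots$, then*
$$\rho(v_a,P)\ge\frac{k}{\sqrt{1+k^2/M^2}}\Big(\frac k\tau+\sum_i\frac1{t_i}\Big)^{-1}.$$

*Proof.* Let $T_j$ be the least $t$ such that $\xi_{aj}(t)$ is one of the points, with $T_j=\tau$ if there is none. Set $h=k/\sum_jT_j^{-1}\le\tau$ and $\kappa_j=h/T_j$. Since $\sum_j\kappa_j=k$, the vector $u''=M^{-1}(1-\kappa_j)_{j\le k}$ belongs to $E$ and has norm at most $k/M$. For $u=(w_a,u'')$,
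$$\langle u,v_a-\xi_{bj}(t)\rangle=\kappa_jt+(R+\tau-t)(1-\langle w_a,w_b\rangle).$$
If $b\ne a$, this is at least $R\theta^2/2=\tau\ge h$. For the given points with $b=a$, it is at least $\kappa_jT_j=h$. Hence $\rho(v_a,P)\ge h/\|u\|$. This proves (ii), since $\sum_jT_j^{-1}\le k/\tau+\sum_i t_i^{-1}$. In case (i), $h=\tau$ and $u''=0$. ∎

For $\zeta>0$, let $\Sigma_\zeta=\sum_iz_i^{-1/\alpha}$, where the $z_i$ form a Poisson process of unit rate on $[0,\zeta]$. For $0<\ell<\zeta$ and $c>1$,
$$\mathbb P\Big[\Sigma_\zeta\le c\int_\ell^\zeta z^{-1/\alpha}\,\mathrm dz\Big]\ge(1-1/c)\,e^{-\ell}.\tag{9}$$
Indeed, $[0,\ell]$ is empty with probability $e^{-\ell}$, and Markov's inequality applies to the independent sum over $(\ell,\zeta]$.

**Lemma 4.** *Assume (7) and sample from $\mu_S$ with $S=\{1,\dots,N\}$. Let $c>1$, $\zeta=cnp$ and $y>0$. Then*
$$\Delta_n\ge\frac{k\,c^{-1/\alpha}\,b_n}{\sqrt{1+k^2/M^2}\,\big(k\zeta^{-1/\alpha}+y\big)}$$
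*with probability at least $1-\exp(-N\,\mathbb P[\Sigma_\zeta\le y])-e^{-n(c-1-\ln c)}$.*

*Proof.* Let $\Pi$ be a Poisson variable with mean $cn$, independent of the $X_i$. Then $X_1,\dots,X_\Pi$ form a Poisson process with intensity $cn\mu_S$. In each corner, send a point of depth $t$ to $z=cnLt^\alpha$. This gives $N$ independent Poisson processes of unit rate on $[0,\zeta]$.

With probability at least $1-\exp(-N\mathbb P[\Sigma_\zeta\le y])$, one of them satisfies $\sum_iz_i^{-1/\alpha}\le y$. Lemma 3(ii) then gives the stated bound for $\hat K_\Pi$. Finally, $\hat K_n\subseteq\hat K_\Pi$ unless $\Pi<n$. By Chernoff's bound, this exception has probability at most $e^{-n(c-1-\ln c)}$. ∎

### 4.2. Proof of Theorem 2

Let $G=n^{1/(20(1+\alpha))}\ge d\ge2$ and $\ell_0=x+\ln G$. Take $m=1$, $M=k=d-1$ and $\theta=1/(2G)$, and define $\tau$ by $2np=\ell_0+d$.

We first check (7). We have $\ell_0+d\le\sqrt n+2G\le2\sqrt n$, so $p\le n^{-1/2}=G^{-10(1+\alpha)}$. Also $D\le9G^2\tau$, so $2D\le G^7\tau$. Therefore
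$$L(2D)^\alpha\le G^{-10-3\alpha}\le\frac1{96G^2}\le\frac1{4k}\Big(\frac\tau{64D}\Big)^{1/2}.$$
This gives the second part of (7). It also gives $D\le1$, since $G^{-10-3\alpha}\le n^{-1/7}\le L$.

Let $H_0=H_\alpha(d,\ell_0)$, and apply Lemma 4 with $c=2$, $\zeta=\ell_0+d$ and $y=2d/H_0$. By (6) and (9),
$$N\,\mathbb P[\Sigma_\zeta\le y]\ge4G\cdot\tfrac12e^{-\ell_0}=2e^{-x}.$$
By (2), $k\zeta^{-1/\alpha}\le d/H_0$. Since $k\ge d/2$, we obtain
$$\Delta_n\ge\frac{2^{-1/\alpha}}{6\sqrt2}\,H_0\,b_n$$
with probability at least $(1-e^{-2})e^{-x}-e^{-0.3n}\ge e^{-x}/2$.

Finally, $\ell\le20(1+\alpha)\ell_0$ and $(1+\alpha)^{1/\alpha}\le e$, so (2) yields $H_0\ge20^{-1/\alpha}H_\alpha(d,\ell)/e$. The theorem follows because $6\sqrt2\,e<24$. ∎

## 5. Exact constants

In this section, $\alpha,L,\varepsilon_0$ and $q\ge1$ are fixed, $n\to\infty$, and $d\ge2$ may depend on $n$. The risk of an estimator $\tilde K_n$, with values in the nonempty compact subsets of $\mathbb R^d$, is
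$$\mathcal R(\tilde K_n)=\sup_{(\mu,K)\in\mathcal M_d}\mathbb E\big[\mathsf d_{\mathsf H}(\tilde K_n,K)^q\big]^{1/q}.$$
Set
$$\gamma=\min\Big(1,\frac{d-1}{2\alpha}\Big),\qquad\text{and}\qquad c_\alpha=\frac{1-\alpha}{\alpha\,\Gamma(2-\alpha)^{1/\alpha}}\quad\text{for }\alpha<1.$$

### 5.1. The risk of the random polytope

**Theorem 3.** *We have $\mathcal R(\hat K_n)\sim r_n\,(Ln)^{-1/\alpha}$ in each of the following cases.*

*(i) $\alpha>0$ and $d=o(\ln n)$, with $r_n=(\gamma\ln n)^{1/\alpha}$.*

*(ii) $\alpha=1$, $d/\ln n\to\infty$ and $d=n^{o(1)}$, with $r_n=d/\ln(d/\ln n)$.*

*(iii) $\alpha<1$, $d/\ln n\to\infty$ and $d=n^{o(1)}$, with $r_n=c_\alpha\,d\,(\ln n)^{1/\alpha-1}$.*

*Proof of the upper bounds.* Fix $c>1$. We show that $\mathbb P[\Delta_n\ge cr_nb_n]\to0$ uniformly on $\mathcal M_d$, using Proposition 1 with $\delta=1$ and $r=cr_n$. Since $r_n=n^{o(1)}$, the ranges of $z$ used below lie in $[0,Ln\varepsilon_0^\alpha]$ for large $n$.

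Lemma 1 gives $\mathcal N(b_n)\le n^{1+o(1)}$. If $\gamma<1$, then $d<2\alpha+1$. In that case we use the theorem of Bronshtein and Ivanov [7]: for $K\subseteq B_d(0,1)$ and $\varepsilon\le1$, one has $\mathcal N(\varepsilon)\le C(d)\varepsilon^{-(d-1)/2}$. In all cases,
$$\mathcal N(b_n)\le n^{\gamma+o(1)}.\tag{10}$$

In case (i), fix $1<c''<c'<c$ and take $s=c'r_n$. Choose a constant $\lambda$ so large that
$$c^*=(c'')^\alpha\big(1-e^{-\lambda(c'/c''-1)}\big)>1.$$
Integrating over $z\le(c''r_n)^\alpha$ gives $I\ge(c^*-o(1))\gamma\ln n$. Since $(1-s/r)^{-\lambda d}=n^{o(1)}$ and $\gamma\ge\min(1,1/(2\alpha))$, the claim follows from (10).

In cases (ii) and (iii), fix $\eta>0$ with $c'=(1-3\eta)c>1$. Take $s=\eta r$ and $\lambda=\beta/((1-2\eta)s)$, where $\beta>0$ is chosen below. For $\eta^{-\alpha}\le z\le(\eta s)^\alpha$,
$$\lambda\Big(\frac s{1+z^{1/\alpha}}-1\Big)\ge\lambda(1-2\eta)\,s\,z^{-1/\alpha}=\beta z^{-1/\alpha}.$$
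Moreover, $-\lambda d\ln(1-\eta)\le\lambda d\eta/(1-\eta)\le\beta d/(c'r_n)$. Hence
$$\ln\mathbb P[\Delta_n\ge cr_nb_n]\le(1+o(1))\ln n+\frac{\beta d}{c'r_n}-\int_{\eta^{-\alpha}}^{(\eta s)^\alpha}\big(1-e^{-\beta z^{-1/\alpha}}\big)\,\mathrm dz.\tag{11}$$

In case (ii), take $\beta=\ln n$ and put $\Lambda=\ln(d/\ln n)\to\infty$. Then $\beta d/r_n=\Lambda\ln n$, and the integral is equivalent to $\beta\ln(s/\beta)\sim\Lambda\ln n$.

In case (iii), take $\beta=(\ln n/\Gamma(2-\alpha))^{1/\alpha}$. Then $\beta d/r_n=\frac{\alpha}{1-\alpha}\ln n$. Since $\beta\to\infty$ and $s/\beta\to\infty$, the integral is equivalent to $\Gamma(1-\alpha)\beta^\alpha=\frac1{1-\alpha}\ln n$.

As $c'>1$, the right side of (11) tends to $-\infty$ in both cases, which proves the claim.

By (3), $H_\alpha(d,\ln n)=O(r_n)$. Corollary 1 therefore bounds the moments of order $2q$ of $\Delta_n/(r_nb_n)$ uniformly. Together with the claim, this gives
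$$\sup_{\mathcal M_d}\mathbb E\big[(\Delta_n-r_nb_n)_+^q\big]^{1/q}=o(r_nb_n).\tag{12}$$

*Proof of the lower bounds.* Fix $0<\eta<1/2$. In Section 4.1, take
$$m=\min(d-1,\lceil2\alpha\rceil),\qquad\theta=n^{-(1-\eta)\gamma/m},\qquad M=d^2.$$
Then $N\ge2n^{(1-\eta)\gamma}$. Each choice of $\tau$ below satisfies $p=n^{-1+o(1)}$, and we check that this implies (7) for large $n$.

Since $D\sim2\tau\theta^{-2}$ and $\gamma\le m/(2\alpha)$, we have $D\le n^{-\eta/\alpha+o(1)}$. At $t=\tau$, the two sides of the second inequality in (7) are $n^{-1+o(1)}$ and $n^{-(1-\eta)\gamma+o(1)}$. At $t=2D$, the left side is at most $n^{-\eta+o(1)}$ and the right side is $n^{o(1)}$. Thus Proposition 2 applies.

Let $\ell=(1-2\eta)\gamma\ln n$.

In case (i), choose $p=\ell/n$, so that $\tau=(1-2\eta)^{1/\alpha}r_nb_n$. Sample from $\mu_S$ with $\#S=N-1$. Let $Z$ count the corners $F_a$, $a\in S$, that contain no observation. Then
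$$\mathbb E[Z]=(N-1)(1-p)^n\ge n^{\eta\gamma+o(1)}.$$
Also $\operatorname{Var}(Z)\le\mathbb E[Z]$, because $(1-2p)^n\le(1-p)^{2n}$. By Chebyshev's inequality,
$$\mathbb P[Z\ge1]\to1.\tag{13}$$
On this event, $\Delta_n\ge\tau$ by Lemma 3(i).

In cases (ii) and (iii), we have $\gamma=1$ for large $n$, $k\sim d$ and $k/M\to0$. Choose $p$ by $(1+\eta)np=d$, and apply Lemma 4 with $c=1+\eta$ and $\zeta=d$.

In case (ii), take $y=(1+\eta)\ln(d/\ell)$. By (9), $\mathbb P[\Sigma_d\le y]\ge\frac{\eta}{1+\eta}e^{-\ell}$.

In case (iii), $\Sigma_d$ is stochastically dominated by $\Sigma_\infty$, and $\mathbb E[e^{-\beta\Sigma_\infty}]=\exp(-\Gamma(1-\alpha)\beta^\alpha)$. For this stable law, de Bruijn's Tauberian theorem [3, Theorem 4.12.9] gives, as $y\to0$,
$$-\ln\mathbb P[\Sigma_\infty\le y]\sim\sup_{\beta>0}\big(\Gamma(1-\alpha)\beta^\alpha-\beta y\big)=(c_\alpha y)^{-\alpha/(1-\alpha)}.$$
With $y=\ell^{1-1/\alpha}/c_\alpha$, we get $\mathbb P[\Sigma_d\le y]\ge e^{-(1+o(1))\ell}$.

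In both cases, $N\mathbb P[\Sigma_d\le y]\to\infty$ and $k\zeta^{-1/\alpha}\le d^{1-1/\alpha}=o(y)$. Hence, with probability tending to one,
$$\Delta_n\ge(1-o(1))(1+\eta)^{-1/\alpha}\,\frac dy\,b_n.$$
The ratio $d/(yr_n)$ tends to $(1+\eta)^{-1}$ in case (ii), and equals $(1-2\eta)^{1/\alpha-1}$ in case (iii). Letting $\eta\to0$ completes the proof in all three cases. ∎

For fixed $d$, the leading term in (1) exceeds the exact value in Theorem 3(i) by a factor of at least $2\max(2,d/\alpha)^{1/\alpha}$. For points on the boundary of a smooth body with positive curvature, we have $\alpha=(d-1)/2$ and $\gamma=1$. Taking the best $L$ as $\varepsilon_0\to0$, our constant is then the one found by Glasauer and Schneider [10]. Theorem 3 shows that it remains an upper bound without any smoothness.

### 5.2. The minimax risk

The idea of enlarging $\hat K_n$ to correct its bias goes back at least to [20]. On $\mathcal M_d$, adding a ball of the right radius turns out to be asymptotically optimal.

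**Theorem 4.** *If $d=o(\ln n)$, and in particular if $d$ is fixed, then*
$$\inf_{\tilde K_n}\mathcal R(\tilde K_n)\sim\frac12\Big(\frac{\gamma\ln n}{Ln}\Big)^{1/\alpha},$$
*where the infimum is over all estimators. It is asymptotically attained by $K_n^*=\hat K_n+B_d(0,r_nb_n/2)$, where $r_n=(\gamma\ln n)^{1/\alpha}$.*

*Proof.* On the unit sphere, $h_K-h_{K_n^*}$ takes its values in $[-r_nb_n/2,\ \Delta_n-r_nb_n/2]$. Therefore
$$\mathsf d_{\mathsf H}(K_n^*,K)\le r_nb_n/2+(\Delta_n-r_nb_n)_+,$$
and the upper bound follows from (12).

For the lower bound, we remove one of many small pieces of a body, as in [8, 13]. Keep the parameters of the lower bound in Theorem 3(i), and let $S_a=\{1,\dots,N\}\setminus\{a\}$. By Lemma 3(i), $\mathsf d_{\mathsf H}(K_{S_a},K_{S_b})\ge\tau$ for $a\ne b$. The triangle inequality and convexity then give, for any estimator,
$$\tfrac12\big(\mathsf d_{\mathsf H}(\tilde K_n,K_{S_a})^q+\mathsf d_{\mathsf H}(\tilde K_n,K_{S_b})^q\big)\ge(\tau/2)^q.\tag{14}$$

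Each $\mu_{S_a}$ is the restriction to the complement of $F_a$ of the same finite measure, namely $p\sum_{b=1}^N\nu_b+(1-(N-1)p)\nu_0$. Under the uniform prior on $a$, the posterior is therefore uniform on the set of corners that contain no observation.

By (13), this set has at least two elements with probability tending to one. In that event, averaging (14) over its pairs shows that the posterior expected loss is at least $(\tau/2)^q$. Hence, uniformly over estimators,
$$\mathcal R(\tilde K_n)\ge(1-o(1))\,\frac\tau2=(1-o(1))(1-2\eta)^{1/\alpha}\,\frac{r_nb_n}2.$$
It remains to let $\eta\to0$. ∎

Two questions are left open. When $d$ is of order $\ln n$, or when $\alpha>1$ and $d\gg\ln n$, Corollary 1 and Theorem 2 give the order of $\mathcal R(\hat K_n)$ for $n\ge d^{20(1+\alpha)}$, but not its exact constant. Also, our lower bounds for $d\gg\ln n$ concern the random polytope only, and we do not know whether another estimator achieves a better dependence on $d$.
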